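# A Dichotomy for Boolean Satisfiability on 3-Connected Planar Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula is *polyhedral* if its clause-variable incidence graph is planar and 3-connected. The complexity of such formulas is known for a few clause types, such as 3-SAT, positive NAE 3-SAT and positive 1-in-3-SAT. We prove that for every finite set Γ of Boolean relations, satisfiability of polyhedral formulas that apply relations of Γ to distinct variables is in P or NP-complete. Two tractable classes must be added to those of the planar dichotomy. One is defined by an explicit Hamming distance condition and is solvable in linear time. The other consists of the sets Γ whose polyhedral formulas are all satisfiable. We describe these sets explicitly when all relations are ternary, and when variables may repeat within a clause. In general, we show that recognizing them is undecidable. Finally, we prove that polyhedral positive 1-in-3-SAT is NP-complete when every variable appears exactly three times, which answers a question of Hasan, Mondal and Rahman. It is also NP-complete when every variable appears an even number of times, contrary to a claim of theirs.

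## 1 Introduction

The *SAT graph* of a formula is the bipartite graph that joins each clause to its variables. Restrictions on this graph matter because restricted satisfiability problems are the starting points of most planar hardness proofs. Lichtenstein [12] proved that 3-SAT is NP-complete for planar SAT graphs. Kratochvíl [10] strengthened this to planar 3-connected SAT graphs. We call such formulas *polyhedral*. Their embedding is unique, which makes them useful in reductions to drawing and representation problems; see [3] for a recent example.

Without the connectivity requirement, all clause types have been classified. Schaefer [16] did this for general formulas. Dvořák and Kupec [4] and Kazda, Kolmogorov and Rolínek [9] did it for planar formulas in which a clause may repeat a variable. Planarity adds one tractable class, which contains Moret's example of planar Not-All-Equal (NAE) 3-SAT [14]. Many further variants are surveyed in [5].

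For polyhedral formulas we know only of results on individual clause types. Hasan, Mondal and Rahman [8] showed that polyhedral positive NAE 3-SAT is always satisfiable, and that polyhedral positive 1-in-3-SAT is NP-complete with at most four appearances per variable. They asked whether three appearances suffice for hardness, as they do without 3-connectivity [13]. They also proposed looking for other variants that connectivity makes tractable. Other always satisfiable planar variants appear in [2, 15].

We answer the latter question for all Boolean clause types. The planar classification does not carry over directly. Its gadgets repeat variables and attach to the rest of the formula at one or two vertices, and its conclusion fails for polyhedral formulas unless P = NP.

**Contributions:** Let Γ be a finite set of Boolean relations. Unless stated otherwise, the variables of a clause are distinct.

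1. We prove that satisfiability of polyhedral Γ-formulas is NP-complete unless Γ is tractable by the planar dichotomy, every polyhedral Γ-formula is satisfiable, or Γ is *decodable*. Decodability is an explicit condition that says, roughly, that the relations are codes of distance at least five. It yields a linear-time algorithm (Theorem 5).
2. When all relations are ternary, or variables may repeat, we determine the always satisfiable sets Γ. Apart from constant assignments, positive NAE is the only source of this behaviour (Theorem 14).
3. For general Γ we prove that it is undecidable whether every polyhedral Γ-formula is satisfiable. Thus the dichotomy has no computable criterion unless P = NP (Theorem 15).
4. We prove that polyhedral positive 1-in-3-SAT is NP-complete for cubic SAT graphs, which settles Open Problem 3 of [8]. It is also NP-complete when all variables appear an even number of times. Such formulas are claimed in [8] to be always satisfiable (Theorem 18).

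Section 2 collects the tools. Section 3 states the dichotomy and gives the algorithm, and Section 4 proves hardness. Sections 5, 6 and 7 contain the other three results, and Section 8 lists open problems.

## 2 Preliminaries

A *language* is a finite set Γ of nonempty relations $R\subseteq\{0,1\}^k$ of arities $k\ge3$. This loses nothing: a clause with fewer variables cannot appear in a polyhedral formula, and a formula that uses an empty relation can be rejected at once.

A *Γ-formula* is a conjunction of clauses $R(x_1,\dots,x_k)$ with $R\in\Gamma$ and distinct variables $x_i$. The order of the arguments need not agree with any embedding. We write P3C(Γ) for the satisfiability problem of polyhedral Γ-formulas. Negations, constants and repeated variables can all be modelled by enlarging Γ. We put $\mathrm{FREE}=\{0,1\}^3$ and $\mathrm{EQ}=\{000,111\}$.

A language is *$a$-valid* if all its relations contain $(a,\dots,a)$. It is *Horn*, *dual Horn*, *bijunctive* or *affine* if all its relations are closed under coordinatewise $\wedge$, $\vee$, majority or $x\oplus y\oplus z$, respectively. It is *Schaefer* if it has one of these six properties.

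For a relation $R$, let $dR=\{(t_1\oplus t_2,\dots,t_k\oplus t_1):t\in R\}$. A set $M$ of tuples of equal parity is an *even Δ-matroid* if, whenever $f,g\in M$ differ at $i$, they also differ at some $j\neq i$ such that flipping $f$ at $i$ and $j$ gives a member of $M$. A language is of *matching type* if each of its relations $R$ is closed under complementing tuples, and $dR'$ is an even Δ-matroid for every $R'$ obtained from $R$ by permuting coordinates.

**Theorem 1** ([4], [9, Theorems 15 and 16]). *Satisfiability of formulas over Γ with a planar SAT graph, where clauses may repeat variables, is in P if Γ is Schaefer or of matching type. Otherwise it is NP-complete.*

In [4, 9] the arguments of a clause follow the embedding. Theorem 1 is their result for the closure of Γ under permutations of coordinates.

### 2.1 Preserving 3-Connectivity

The first lemma is a variant of [8, Lemma 1].

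**Lemma 2.** *Let $v$ be a vertex of a 3-connected graph $G$, with neighbourhood $U$. Obtain $G'$ from $G-v$ by adding a set $I$ of new vertices, with edges inside $I$ and between $I$ and $U$. Suppose that*

*(a) some connected subgraph of $G'[I]$ is adjacent to every vertex of $U$, and*

*(b) for every set $X$ of at most two vertices, each vertex of $I\setminus X$ has a path to $U$ in $G'-X$.*

*Then $G'$ is 3-connected.*

*Proof.* Let $|X|\le2$. By (b), it suffices to connect the vertices of $G-v-X$ to each other. If $X$ meets $I$, then $G-v-X$ misses at most two vertices of $G$ and is connected. Otherwise $G-X$ is connected, and the subgraph in (a) can play the role of $v$. ∎

The *radial graph* of a plane graph joins each face to its vertices. We read it as a SAT graph whose clauses are the faces.

**Lemma 3.** *Let $P$ be a simple 2-connected plane graph in which no two faces share two edges. Then the radial graph of $P$ is 3-connected.*

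*Proof.* If two faces are deleted, all but at most one edge of $P$ lie on a remaining face. Since $P$ has no bridge, its vertices stay connected. If two vertices are deleted, the same argument applies to the dual, because $P$ is simple. If a vertex $v$ and a face are deleted, every edge of the connected graph $P-v$ lies on a remaining face. In each case all other remaining elements are adjacent to the connected part found. ∎

**Lemma 4.** *Let $H$ be a simple plane graph, and let $\mathcal F$ be a nonempty set of faces bounded by pairwise edge-disjoint cycles. In polynomial time one can add vertices and edges outside these faces so that all other faces become triangles and the radial graph is 3-connected.*

*Proof.* At each vertex of degree two on these cycles, attach a pendant edge outside the faces of $\mathcal F$. Put a temporary vertex in each face of $\mathcal F$ and join it to the whole boundary. Add edges until the graph is a simple triangulation, and delete the temporary vertices.

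Every face is now bounded by a cycle, so the graph is 2-connected. Its minimum degree is at least three. Hence no triangular face shares two edges with another face, since their common end would have degree two. Two faces of $\mathcal F$ share no edge, so Lemma 3 applies. ∎

### 2.2 Patches

A *patch* is a formula with at least one clause and three distinguished variables, its *terminals*, such that:

- its SAT graph can be drawn in a disc with the terminals on the boundary;
- every other vertex has three paths to the three terminals that share only their first vertex.

By Menger's theorem, the second condition says that adding a triangle on the terminals gives a 3-connected graph. A patch *defines* the ternary relation formed by the terminal values of its solutions. Let $T=T(\Gamma)$ be the set of relations defined by patches over Γ. It is closed under permuting coordinates.

By Lemma 2, replacing a ternary clause by a patch turns a polyhedral formula into a polyhedral formula. It also turns a patch into a patch, as one sees by adding the triangle first. Therefore **we may use the relations of $T$ as if they belonged to Γ**.

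Menger's theorem gives three ways to obtain a patch from a polyhedral formula.

- **(P1)** Delete a ternary clause and take its variables as terminals.
- **(P2)** Take three variables on a common face as terminals.
- **(P3)** Split a variable of degree three into three terminals of degree one.

The *tetrahedron formula* has four variables and one clause on each triple of them. It is polyhedral. Operation (P1) turns it into the *star patch*, with clauses on $\{x,y,w\}$, $\{y,z,w\}$, $\{z,x,w\}$. Operation (P3) turns it into the *leg patch*, with clauses on $\{x,p,q\}$, $\{y,q,r\}$, $\{z,r,p\}$, $\{p,q,r\}$. In both, the terminals are $x,y,z$. We call $w$ the *centre* of the star patch.

The *prism formula* has variables $z_0,\dots,z_5$ and a clause on each set $\{z_{i-1},z_i,z_{i+1}\}$, with indices modulo 6. Its SAT graph is the hexagonal prism, which is cubic and 3-connected. One hexagonal face contains $z_0,z_2,z_4$, and the other contains $z_1,z_3,z_5$.

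## 3 Planar 3-Connected SAT: The Tractable Cases

Call a relation or clause *small* if its arity is at most five. A language Γ is *trivial* if every polyhedral Γ-formula is satisfiable. It is *decodable* if it satisfies (D), (D$_0$) or (D$_1$) below.

- **(D)** Every small relation has exactly one tuple, and any two distinct tuples of the same relation differ in at least five coordinates.
- **(D$_a$)** Every small relation equals $\{(a,\dots,a)\}$, and every tuple of a relation, other than $(a,\dots,a)$, has at least five entries different from $a$.

**Theorem 5.** *Let Γ be a language. If Γ is Schaefer, of matching type, trivial or decodable, then P3C(Γ) is in P. Otherwise P3C(Γ) is NP-complete.*

By Theorem 1, only the decodable case needs a new algorithm. It rests on the following lemma. Euler's formula has been used in a related way to bound the distance of codes with planar Tanner graphs [17].

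**Lemma 6.** *The clauses of a polyhedral formula can be ordered in linear time so that every clause is small or has at most four variables that appear in no earlier clause.*

*Proof.* Call a variable *fresh* if it appears in no clause listed so far. List the small clauses first, and then repeatedly list a clause with at most four fresh variables. With one counter per clause this takes linear time.

Suppose that the process stops with a nonempty set $Q$ of unlisted clauses. Let $K$ be the set of components left by deleting $Q$ from the SAT graph. Every fresh variable is a component by itself. A clause of $Q$ has five fresh variables and at least one further variable, so it is adjacent to at least six components. In particular $|K|\ge2$, and by 3-connectivity every component is adjacent to at least three clauses of $Q$.

Contract the components and remove parallel edges. We get a simple planar bipartite graph with $e\ge6|Q|$ and $e\ge3|K|$ edges. Thus $e\ge2(|Q|+|K|)$, which contradicts Euler's formula. ∎

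The first clause in this order is small. Hence a language without small relations has no polyhedral formulas, and is trivial.

**Lemma 7.** *If Γ is decodable, then every polyhedral Γ-formula has at most one solution, and P3C(Γ) is solvable in linear time.*

*Proof.* Process the clauses in the order of Lemma 6. Under (D), at most one tuple of the current clause agrees with the values already assigned. We assign this tuple, or reject if there is none. Under (D$_a$), induction along the order shows that a solution must give every variable the value $a$, and we test this assignment. ∎

For example, obtain $R_k$ from the 1-in-3 relation $\{100,010,001\}$ by writing each coordinate $k$ times, and let $\Gamma_k=\{\{000\},\{111\},R_k\}$. Planar $\Gamma_k$-formulas are NP-hard for every $k$: take a planar positive 1-in-3 formula [13] and give each clause $3k-3$ private variables. By Theorem 5 and Lemma 7, P3C($\Gamma_k$) is NP-complete for $k\le2$ and solvable in linear time for $k\ge3$.

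## 4 Planar 3-Connected SAT: The Hard Cases

### 4.1 Outline of the Reduction

We first construct a patch that defines FREE. It adds connectivity without constraining its terminals. We then use this patch to extract a patch for EQ from an arbitrary unsatisfiable polyhedral formula. With both patches available, we can reduce from the problem of Theorem 1.

### 4.2 Construction of a Patch for FREE

**Lemma 8.** *If some relation of $T$ contains two triples that differ in exactly one coordinate, then $\mathrm{FREE}\in T$.*

*Proof.* Let $A\in T$ contain $(0,a,b)$ and $(1,a,b)$. The star patch $A(x,y,w)\wedge A(x,z,w)\wedge A(y,z,w)$ defines a relation $A'$. Setting $w=b$ shows that $A'$ contains $(0,a,a)$ and $(1,a,a)$. The leg patch
$$A'(x,p,q)\wedge A'(y,q,r)\wedge A'(z,r,p)\wedge A'(p,q,r)$$
is satisfied by $p=q=r=a$ for all $x,y,z$. ∎

To place relations of large arity in patches, we use the following operation. Let $v$ be a variable of degree $d$ in a polyhedral formula, let $q\ge1$, and put $m=qd$. The *$q$-expansion* replaces $v$ by a cycle $v_1e_1\cdots v_me_m$ and a *hub* adjacent to all $e_j$. The hub and the *rim vertices* $v_j$ are variables, and the $e_j$ are ternary clauses. Each former neighbour of $v$ is joined to its own $q$ consecutive rim vertices, respecting the cyclic order.

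**Lemma 9.** *An expansion preserves planarity and 3-connectivity.*

*Proof.* Planarity is clear. The inserted graph $W$ is 2-connected, which gives condition (a) of Lemma 2. We check (b).

Three disjoint edges leave $W$. If $X$ has at most one vertex in $W$, then $W-X$ is connected and one of these edges avoids $X$. If $X\subseteq W$, it suffices to reach a rim vertex outside $X$. The hub has three paths to distinct rim vertices that share only their first vertex. So does $e_j$: its edges to $v_j$ and $v_{j+1}$, and the path through the hub and $e_{j+1}$ to $v_{j+2}$. ∎

We also need three fixed polyhedral SAT graphs $F_3,F_4,F_5$. In $F_r$ every variable has degree three, every clause has degree $r$, and some face has length four. The variables are coloured with $r$ colours so that each clause sees every colour once.

- $F_3$ is the prism formula, where $z_i$ has colour $i\bmod 3$.
- $F_4$ is the radial graph of the cube, where antipodal vertices have the same colour.
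- $F_5$ is the radial graph of the dodecahedron, coloured by a partition of its vertices into five inscribed regular tetrahedra. Two vertices of one tetrahedron never lie on a common face.

Fix tuples $s,t$ of a relation $R\in\Gamma$, possibly equal. Call a set $J$ of coordinates *fillable* if, for all $j,j',j''\in J$, not necessarily distinct, some relation of $T$ contains both $(s_j,s_{j'},s_{j''})$ and $(t_j,t_{j'},t_{j''})$.

**Lemma 10.** *(a) If $R$ is small, then every single coordinate is fillable.*

*(b) Suppose that the coordinates of $R$ are partitioned into at most five blocks, each of which is fillable or a singleton. Let $I\neq J$ be blocks, with $J$ fillable. Then, for some $i\in I$ and $j,j'\in J$, a relation of $T$ contains both $(s_i,s_j,s_{j'})$ and $(t_i,t_j,t_{j'})$.*

*Proof.* (a) Let $r$ be the arity of $R$. Put $R$ on every clause of $F_r$, with the variable of colour $i$ in position $i$. Both $s$ and $t$ give solutions when values are assigned by colour. Apply (P3) to a variable of the required colour.

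(b) If there are only two blocks, split one that is not a singleton. Its parts are fillable, so we may assume that there are $r\in\{3,4,5\}$ blocks. Choose a face of $F_r$ of length four. Identify the colours with the blocks so that the two variables on this face have colours $I$ and $J$.

For every fillable block $B$, apply a $|B|$-expansion to every variable of colour $B$. Each original clause now has $|B|$ neighbours for each block $B$. Label these neighbours bijectively with the coordinates in $B$, and put $R$ on the clause accordingly. This is consistent, since a rim vertex lies in only one original clause and an unexpanded variable belongs to a singleton block. Label each hub with any coordinate of its block.

Through the labels, $s$ and $t$ give two assignments that satisfy the original clauses. By fillability, each new ternary clause can be given a relation of $T$ that both assignments satisfy. The formula is polyhedral by Lemma 9. The chosen face now contains a variable labelled in $I$ and two rim variables labelled in $J$. Apply (P2) to them. ∎

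**Lemma 11.** *If Γ contains a small relation and is neither affine nor decodable, then $\mathrm{FREE}\in T$.*

*Proof.* We consider two cases.

**Case 1 (some small relation has two distinct tuples).** Apply Lemma 10(a) to a coordinate where they differ. This gives a relation of $T$ that contains both $000$ and $111$.

Since Γ is not affine, some $R\in\Gamma$ has at least three tuples. Two of them, $s$ and $t$, are distinct and not complementary. Partition the coordinates by the value of $(s_i,t_i)$. There are at most four blocks, and all are fillable. Choose a block $I$ on which $s$ and $t$ differ and a block $J$ on which they agree. Lemmas 10(b) and 8 give $\mathrm{FREE}\in T$.

**Case 2 (every small relation has exactly one tuple).** Since (D) fails, some $R\in\Gamma$ of arity at least six has distinct tuples $s,t$ that differ in at most four coordinates.

Call a triple *available* if it lies in some relation of $T$. We claim that all triples are available. By Lemma 10(a), $(a,a,a)$ is available for some $a$. We first show that $(\bar a,a,a)$ is available too.

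Suppose that $(\bar a,\bar a,\bar a)$ is available. One of $s,t$ is not constant. Apply Lemma 10(b) to two copies of this tuple, where $I$ consists of its entries $\bar a$ and $J$ of its entries $a$.

Suppose instead that $(\bar a,\bar a,\bar a)$ is not available. By Lemma 10(a), every small relation is $\{(a,\dots,a)\}$. Since (D$_a$) fails, some relation of arity at least six has a tuple with between one and four entries $\bar a$. Apply Lemma 10(b) to two copies of this tuple, with these entries as singleton blocks and the remaining entries as $J$.

In both situations $(\bar a,a,a)$ is available. Now take the leg patch with $p=q=r=a$ and any values of $x,y,z$. Each clause receives an available triple, so we can choose relations of $T$ that satisfy all four clauses. This proves the claim.

Return to $s$ and $t$. By the claim, the set $J$ of coordinates where they agree is fillable. Take the at most four other coordinates as singleton blocks. Lemmas 10(b) and 8 give $\mathrm{FREE}\in T$. ∎

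### 4.3 Construction of a Patch for EQ

Call a binary relation $B$ a *link* if $B\times\{0,1\}\in T$. The reverse of a link is a link.

**Lemma 12.** *Suppose that $\mathrm{FREE}\in T$.*

*(a) If a polyhedral formula over $\Gamma\cup T$ has a clause $\mathrm{FREE}(x,y,p)$, then the values of $(x,y)$ in its solutions form a link.*

*(b) The composition of two links is a link.*

*Proof.* (a) Replace the clause by a star patch of FREE clauses with a new centre $z$. Apply (P1) to the clause on $x,y,z$.

(b) Use the star patch. Impose the first link on $(x,w)$ in the clause on $\{x,w,z\}$, and the second on $(w,y)$ in the clause on $\{w,y,z\}$. Let the third clause be FREE. ∎

The next proof begins by taking an unsatisfiable formula apart. This idea is used for bounded-occurrence SAT in [11, 18]. Here every step must also preserve 3-connectivity.

**Lemma 13.** *Suppose that $\mathrm{FREE}\in T$ and that Γ is not trivial, not Horn and not dual Horn. Then $\mathrm{EQ}\in T$, and equality is a link.*

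*Proof.* Take an unsatisfiable polyhedral Γ-formula. Let $p,x,q$ be consecutive neighbours of a clause $c$ in its embedding. To *detach* $x$ from $c$, replace $x$ in $c$ by a new variable $y$, and add the clauses $\mathrm{FREE}(x,y,p)$ and $\mathrm{FREE}(x,y,q)$. They can be drawn on the two sides of the former edge $cx$. Together with $c$ and $y$ they contain a star patch with terminals $p,x,q$ and centre $y$. Hence Lemma 2 shows that the formula stays polyhedral.

Detach all variables from all original clauses, one at a time. At the end, the original clauses have disjoint sets of variables, so the formula is satisfiable. Consider the step at which it first becomes satisfiable. After this step every solution has $x\ne y$, since a solution with $x=y$ would satisfy the previous formula. By Lemma 12(a), a nonempty subset of $\{01,10\}$ is a link.

We now show that equality or the implication $x\le y$ is a link. If disequality is a link, compose it with itself. So assume that it is not. Then $\{01\}$ and $\{10\}$ are links. Composing them with the link $\{0,1\}^2$ shows that $\{a\}\times\{0,1\}^2\in T$ for both values of $a$.

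We use a standard argument on non-Horn relations (compare [1, 16]). Choose $R\in\Gamma$ and $s,t\in R$ with $s\wedge t\notin R$, at minimum Hamming distance. There are coordinates $i,j$ with $(s_i,s_j)=(1,0)$ and $(t_i,t_j)=(0,1)$. Let $R'$ consist of the tuples of $R$ that agree with $s$ wherever $s$ and $t$ agree.

Suppose that $u\in R'$ has $u_i=u_j=0$. Then $u$ is closer to $t$ than $s$ is, so $u\wedge t\in R$. Also $u\wedge t$ is closer to $s$ than $t$ is, so $u\wedge t\wedge s\in R$. But this tuple is $s\wedge t$, a contradiction. Thus the projection of $R'$ to $(i,j)$ is disequality or $x\vee y$.

This projection is a link. Take the radial graph of a pyramid, and put $R$ on the base so that variable $x_j$ directly follows $x_i$. If $s_l=t_l$, let the side triangle that follows $x_l$ force $x_l=s_l$. Let the other side triangles be FREE. Lemmas 3 and 12(a) apply. By our assumption, the link obtained is $x\vee y$.

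Since Γ is not dual Horn, the dual argument shows that $\bar x\vee\bar y$ is a link. Its composition with $x\vee y$ is $x\le y$.

So equality or implication is a link. Imposing it on $(x,y)$, $(y,z)$ and $(z,x)$ in the star patch defines EQ. A star patch with one EQ clause and two FREE clauses then shows that equality is a link. ∎

**Proof of Theorem 5.** The tractable cases follow from Theorem 1 and Lemma 7, and membership in NP is clear. Let Γ lie in none of the four classes. It is not trivial, so it contains a small relation. By Lemmas 11 and 13, FREE and EQ lie in $T$, and equality is a link.

We reduce from the problem of Theorem 1, which is NP-hard for Γ. Draw the given formula in the plane with one edge for each appearance of a variable. Around each clause vertex of degree $k$, draw a small $k$-cycle whose corners are new variables on the $k$ incident edges. Erase the interior of the cycle. Each corner is now joined to an original variable by an edge, which we call a *connector*.

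The resulting plane graph is simple. Apply Lemma 4 to the interiors of the cycles, and take the radial graph. Put the original relations on the faces bounded by the cycles, with each appearance of a variable replaced by its corner. Give every other face, which is a triangle, the clause stating that the two ends of each connector on its boundary are equal. This clause is FREE, the equality link or EQ.

The new formula is polyhedral, and it is satisfiable if and only if the given one is. Replacing the relations of $T$ by fixed patches completes the reduction. ∎

## 5 Planar 3-Connected SAT with Ternary Clauses or Repeated Variables

Call Γ *closed under identification* if it contains, up to the order of coordinates, every nonempty relation of arity at least three that arises from one of its relations by identifying coordinates. Allowing clauses to repeat variables amounts to taking this closure. Every language of ternary relations is closed under identification.

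**Theorem 14.** *Let Γ be closed under identification. Then Γ is trivial if and only if it is 0-valid, it is 1-valid, or each of its relations contains all nonconstant tuples. Moreover, P3C(Γ) is in P if Γ is Schaefer, Γ is of matching type, or each relation contains all nonconstant tuples. Otherwise it is NP-complete.*

*Proof.* Valid languages are clearly trivial. If every relation contains all nonconstant tuples, satisfiability is known [2, 15], and can be seen as follows. Join three variables of each clause by a triangle. The resulting graph is planar, so it has a proper 4-colouring. Set two colour classes to true and the other two to false.

Conversely, suppose that none of the three conditions holds. Every nonempty relation has a nonempty ternary identification, obtained by merging coordinates on which one of its tuples agrees. Hence Γ contains ternary relations $A_0\not\ni000$ and $A_1\not\ni111$.

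Some $R\in\Gamma$ misses a nonconstant tuple. The nonconstant tuples induce a connected subgraph of the hypercube, and both constant tuples have neighbours in it. So some nonconstant $u\notin R$ differs from some $s\in R$ in exactly one coordinate. Partition the coordinates into three blocks on which both $s$ and $u$ are constant. This gives a ternary $B\in\Gamma$ that misses a nonconstant triple. By symmetry between the truth values and between the coordinates, assume $001\notin B$.

The star patch $B(x,y,w)\wedge B(x,w,z)\wedge A_0(y,w,z)$ has no solution with $x=y=0$. It therefore defines a relation $C(x,y,z)$ that implies $x\vee y$. The tetrahedron formula
$$A_1(a,b,c)\wedge C(h,a,b)\wedge C(h,b,c)\wedge C(h,c,a)$$
implies $h=1$. Replace its clause $C(h,a,b)$ by the star patch $C(h,a,w)\wedge A_0(a,b,w)\wedge A_0(h,b,w)$, and apply (P1) to the last clause. We get a relation $C'(h,b,w)$ in $T$ that implies $h=1$. Then
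$$A_1(a,b,c)\wedge C'(a,b,h)\wedge C'(b,c,h)\wedge C'(c,a,h)$$
is an unsatisfiable tetrahedron formula. Thus Γ is not trivial.

Finally, a relation with two distinct tuples has an identification of arity three or four with two distinct tuples. So if Γ is decodable, all its relations have one tuple, and Γ is affine. The second statement now follows from Theorem 5. ∎

## 6 Undecidability of the Always Satisfiable Case

Three of the four conditions of Theorem 5 can be checked by inspecting Γ. We show that the fourth cannot be made explicit in general.

**Theorem 15.** *It is undecidable whether a given language is trivial, even among languages that are not Schaefer, not of matching type and not decodable. Hence, if P ≠ NP, it is undecidable whether P3C(Γ) is in P.*

We encode a tiling problem, letting groups of Boolean variables carry values from a large set $D$. The difficulty is that a formula may overlap and permute these groups arbitrarily. We choose the encoding so that any such misalignment makes the formula easier to satisfy.

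### 6.1 Encoding a Large Domain

Fix a finite nonempty set $D$. Let $b\ge3$ be an integer and put $N=618b$. A *pattern* is a word of length $N$ whose symbols are bits or letters, with at least $b$ letters and no letter repeated. A *task* is a list of at most 104 patterns, each with a target in $D$, such that patterns with different targets differ in at least $b$ positions. Different patterns may share letters.

**Lemma 16.** *One can compute $b$ and a map $h:\{0,1\}^N\to D$ such that, for every task, some substitution of bits for letters turns each pattern into a nonconstant word that $h$ maps to its target.*

*Proof.* Fix a task and draw $N^2$ independent uniform substitutions. A resulting word is constant with probability at most $2^{1-b}$. Two words from different substitutions are equal with probability at most $2^{-b}$.

Now take two patterns with different targets under one substitution. If they have opposite bits in some position, their words differ. Otherwise each position where they differ involves a letter, and shares a letter with at most two other such positions. So at least $b/3$ of these positions involve disjoint sets of letters, and the two words are equal with probability at most $2^{-b/3}$.

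For large $b$ we have $(104N^2)^2\,2^{1-b/3}<1$. We can then fix $N^2$ substitutions for which none of these events occurs.

Choose $h$ uniformly at random. Each substitution meets its targets with probability at least $|D|^{-104}$. These events are independent, since they concern disjoint sets of words. Thus the task fails with probability at most $\exp(-N^2|D|^{-104})$. Up to renaming letters there are $\exp(O(N\log N))$ tasks, so a suitable $h$ exists for large $b$. Exhaustive search finds one. ∎

Consider a planar formula in which each clause has at most four *ports*. These are pairwise disjoint ordered $N$-tuples of its variables. Ports that share a variable belong to different clauses. Since the SAT graph contains no $K_{3,3}$, no three ports have three variables in common.

Two ports are *mates* if they have the same variable in at least $2N/3$ positions. By the last observation, a port has at most one mate.

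**Lemma 17.** *Give each port a target in $D$, so that mates have equal targets. Then some assignment makes the word of every port nonconstant, with $h$-value equal to its target.*

*Proof.* We show by induction that every set $P$ of ports can be served. Let $P$ be nonempty. Group the variables of these ports into *classes*, according to the set of ports of $P$ that contain them.

We first count the pairs consisting of a port of $P$ and a class inside it. Let $m\le|P|$ clauses have a port in $P$, and keep only the edges of the SAT graph that belong to these ports.

- Classes in exactly one port give at most $|P|$ pairs.
- Suppressing the variables of degree two shows that they join at most $3m$ pairs of clauses. Each pair of clauses gives at most 16 classes. So classes in exactly two ports give at most $96m$ pairs.
- Let $e$ edges be incident to variables of degree at least three. Euler's formula gives $e\le2(m+e/3)$. So the remaining classes give at most $e\le6m$ pairs.

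Hence some port $v\in P$ consists of at most 103 classes. By induction, take an assignment that serves $P\setminus\{v\}$.

Let $L$ be the union of those classes of $v$ that have at least $b$ variables. Fewer than $103b=N/6$ variables of $v$ lie outside $L$. Each class in $L$ lies in at most one port of $P$ other than $v$, since $b\ge3$. Regard the variables in $L$ as letters, and keep the values of all other variables. The ports of $P$ that meet $L$ become at most 104 patterns.

These patterns form a task. Two ports other than $v$ have no letter in common, so their patterns differ in at least $b$ positions. A port $u$ that is not the mate of $v$ has a different variable from $v$ in more than $N/3$ positions. In more than $N/6\ge b$ of them $v$ has a letter, and there the patterns differ. A mate of $v$ has the same target as $v$.

Lemma 16 gives new values on $L$ that serve all these ports. The other ports of $P$ are unaffected. ∎

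### 6.2 Construction of the Language

Given a finite set of Wang tiles, it is undecidable whether they tile some rectangle so that its whole boundary is white. This is the emptiness problem for local picture languages [6], written with Wang tiles. We may assume that no tile is entirely white.

Replace each tile by all its copies in which some of the white sides, possibly none, are *flagged*. A tile $t'$ *fits east* of $t$ if their touching sides are unflagged and equally coloured, and the two tiles have the same north and south flags. Define *fits north* symmetrically. A *start tile* has its south and west sides flagged.

Call a rectangle *valid* if neighbouring tiles fit, the south-west tile is a start tile, and the north and east boundaries are flagged. A rectangle with white boundary exists if and only if a valid rectangle exists.

A solution of our formulas will mark tiles from which no valid rectangle grows. To certify that four tiles do not close up into a square, it uses a proper colouring, as in [7].

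A *label* consists of a status (*marked* or *unmarked*), a colour $\kappa\in\{1,2,3\}$, and two numbers $\kappa_{\rm east},\kappa_{\rm north}\in\{0,1,2,3\}$. A *description* is a triple of a direction, a tile and a label. Let $D$ be the family of all sets of one or two descriptions, and take $N$ and $h$ from Lemma 16.

For each tile $t$ we define a relation $R_t$ of arity $8N$. It has four ports, one for each direction, and ignores its other $4N$ coordinates. The *value* of a port is the $h$-value of its word. A tuple lies in $R_t$ if there is a label $\ell$ such that the value in each direction $\delta$ contains $(\delta,t,\ell)$, and rules (R1)–(R3) hold.

In these rules, the clause *sees* $\ell'$ to the east if its east value contains $(\text{west},t',\ell')$ for some $t'$ that fits east of $t$. Seeing a label to the north is defined likewise.

- **(R1)** For $\delta\in\{\text{east},\text{north}\}$, the number $\kappa_\delta$ is the colour of the label seen in direction $\delta$, or 0 if none is seen.
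- **(R2)** If $t$ is a start tile, then $\ell$ is marked.
- **(R3)** If $\ell$ is marked, then the clause has an *excuse* of one of two kinds.
  1. For some $\delta\in\{\text{east},\text{north}\}$, side $\delta$ is unflagged and no unmarked label is seen there.
  2. Labels are seen in both directions, and $\kappa_{\rm north}$ of the eastern label differs from $\kappa_{\rm east}$ of the northern label.

The relation $R_t$ is nonempty. Indeed, $h$ is onto, so we may use singleton values and mark the label only if $t$ is a start tile. A start tile has an unflagged north or east side, and hence an excuse.

Let Γ consist of all $R_t$, FREE, and the relations OR and NAND of arity $N$. Because of OR and NAND, Γ is neither Schaefer nor of matching type. Because of FREE, it is not decodable.

**Proof of Theorem 15.** We show that Γ is trivial if and only if no valid rectangle exists. The second statement then follows from Theorem 5.

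*Suppose that a valid rectangle exists.* In each cell draw an $8N$-gon whose corners alternate between the boundary and the interior of the cell, with $N$ corners inside each side. Let neighbouring polygons share the $N$ corners on their common side. Put $R_t$ on the polygon of tile $t$, with the corners on each side as a port. Order each shared port in the same way in both clauses. The polygons are edge-disjoint, so Lemma 4 and FREE clauses on the remaining faces give a polyhedral formula.

Assume that this formula has a solution, and fix a label for each polygon as in the definition of $R_t$. A shared port has as its value exactly the two descriptions of its clauses. So every clause sees the true labels of its eastern and northern neighbours, and it sees nothing across a flagged side.

There is no excuse of the second kind, because by (R1) both numbers equal the colour of the diagonal neighbour. By induction from the north-east corner, there is no excuse of the first kind either, and no label is marked. This contradicts (R2) at the south-west corner.

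*Suppose that no valid rectangle exists.* Take any planar Γ-formula, and call its $R_t$-clauses *nodes*. Put $e(z)=z'$ if the east port of node $z$ is the mate of the west port of node $z'$, and the tile of $z'$ fits east of the tile of $z$. Define $n(z)$ in the same way for north.

Both are injective partial maps. So the graph that joins $n(e(z))$ to $e(n(z))$, whenever they are defined and distinct, has maximum degree two. Let $\kappa$ be a proper 3-colouring of it. Let each node $z$ see the labels of $e(z)$ and $n(z)$, where defined, and choose $\kappa_{\rm east},\kappa_{\rm north}$ by (R1).

Start with all nodes marked, and repeatedly unmark a node that has no excuse. Unmarking creates no excuses, and (R3) holds at the end.

We check (R2). Let $y$ be an unmarked node. If its east side is unflagged, then $e(y)$ exists and was unmarked before $y$. The same holds for north. If both sides are unflagged, then the flag conditions imply that $n(e(y))$ and $e(n(y))$ exist. They have equal colours, so they are the same node.

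Now suppose that a node $z$ with a start tile is unmarked, and put $z_{ij}=e^i(n^j(z))$. Each step leads to a node that was unmarked earlier. So the first column ends at a north flag, and every row ends at an east flag. Induction on $i$, using $n\circ e=e\circ n$, gives $n(z_{ij})=z_{i,j+1}$ below the top row. Vertical neighbours have equal east flags, so all rows have the same length. The tiles of the nodes $z_{ij}$ therefore form a valid rectangle, a contradiction. Thus (R2) holds.

Give each port of a node, as its target, the set consisting of its own description and, if its mate belongs to a node, the description of that mate. Regard each OR and NAND clause as a single port. It gets the target of its mate if that mate belongs to a node, and a fixed default target otherwise. Mates have equal targets, so Lemma 17 gives an assignment that satisfies every clause. ∎

## 7 Positive Planar 3-Connected 1-in-3-SAT with Prescribed Variable Frequencies

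In this section a clause is a positive 1-in-3 clause unless stated otherwise, and we read it as an equation over the integers. The tetrahedron formula is unsatisfiable, since adding its equations would show that 3 divides 4. Theorem 5 therefore recovers the NP-hardness of polyhedral positive 1-in-3-SAT [8]. We reduce from this problem.

**Theorem 18.** *Polyhedral positive 1-in-3-SAT is NP-complete (a) when every variable appears in exactly three clauses, and (b) when every variable appears in an even number of clauses.*

*Proof.* The solutions of the prism formula are the three assignments with $z_i=z_{i+3}$ and $z_0+z_1+z_2=1$.

(a) Applying (P2) to $z_0,z_2,z_4$ gives a patch for the 1-in-3 relation in which every variable, including each terminal, has degree three. Replace every clause of the input by this patch. All variable degrees are now multiples of three.

Suppose that a variable has degree $d\ge6$. Replace it by three variables that take $2$, $2$ and $d-4$ consecutive edges, and add an EQ clause on them. Each new variable has two old neighbours of its own, and reaches a third through the EQ clause and another new variable. The EQ clause reaches three old neighbours through its three variables. So Lemma 2 applies. The new degrees are $3$, $3$ and $d-3$, and repeating the step makes the SAT graph cubic.

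It remains to remove the EQ clauses. Apply (P3) to the variable $z_0$ of the prism formula, with terminals $x,y,z$. Adding the six equations gives
$$x+y+z+3(z_1+\dots+z_5)=6,$$
so $x=y=z$. Both values occur, and hence this patch defines EQ. Its terminals have degree one and its other variables have degree three. Substituting it keeps the SAT graph cubic.

(b) Add the clause $z_1+z_3+z_5=1$ to the prism formula, inside the hexagonal face that contains these variables. The solutions do not change, and the graph remains 3-connected. Call the result $O(z_0,z_2,z_4)$. Its three displayed variables have degree three, and its other variables have degree four. Consider
$$O(x,y,c)\wedge O(y,z,a)\wedge O(z,x,b)\wedge O(a,b,c).$$
The four copies can be drawn in alternate faces of an octahedron, and then $x,y,z$ lie on an unused face.

Any two copies share exactly one variable, so the copies and the shared variables form the vertices and edges of a $K_4$. Deleting two vertices leaves every copy connected and removes at most two edges of this $K_4$. Thus the formula is polyhedral, and (P2) makes it a patch with terminals $x,y,z$.

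Subtracting the equation of the last copy from the sum of the other three gives $x+y+z=1$. Conversely, every such triple extends by $(a,b,c)=(x,y,z)$. So the patch defines the 1-in-3 relation. All its variables have degree four or six. Substituting it for every clause of the input makes all variable degrees even. ∎

Part (b) contradicts the theorem in Section 6 of the arXiv version of [8]. Applying our substitution to the tetrahedron formula gives an explicit unsatisfiable instance. The argument in [8] needs every face of its saturated clause graph to have even length, but a hexagonal face of the SAT graph produces a triangle there.

## 8 Conclusions

Satisfiability of polyhedral formulas obeys a dichotomy for every finite Boolean language. The criterion is explicit for ternary languages and when variables may repeat. In general it contains one undecidable condition. Since a planar bipartite graph has a vertex of degree at most three, there is no higher connectivity to consider.

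Our general reduction does not control how often a variable appears, whereas Theorem 18 does so for one relation.

**Open Problem 1.** For which languages is P3C(Γ) NP-complete when every variable appears exactly three times?

Lemma 10 uses the freedom to order the arguments of a clause.

**Open Problem 2.** Does a dichotomy hold for polyhedral formulas whose arguments must follow the embedding?

The relations in Section 6 are far from symmetric.

**Open Problem 3.** Which languages of symmetric relations are trivial?
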